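# A short convergence proof of the alternating directions based contraction method for separable convex programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** He, Tao, Xu and Yuan extended the alternating direction method (ADM) to linearly constrained convex programs with any number of separable parts by following each sweep with a contractive step. We give a short proof of their convergence theorem for all their parameter choices, assuming that a saddle point exists and that the subproblems are solvable from every starting point. The multipliers met during one sweep form a closed polygon, and summation around it gives an identity with a free base point. Three choices of this point yield the positivity of the step size, the descent inequality and the optimality of the limit. The proof also shows that, without rank conditions, the corrected iterates converge to a point that agrees with a solution up to the null spaces of the constraint matrices. Examples show that neither assumption can be dropped.

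**Keywords:** Alternating direction method, convex programming, separable structure, contraction method, Fejér monotonicity

## 1 Introduction

Consider the separable convex programming problem

$$\min\Big\{\sum_{i=1}^m\theta_i(x_i)\ \Big|\ \sum_{i=1}^mA_ix_i=b,\ \ x_i\in\mathcal X_i,\ i=1,\dots,m\Big\},\tag{1.1}$$

where $m\ge2$, the functions $\theta_i:\Re^{n_i}\to\Re$ are convex, the sets $\mathcal X_i\subseteq\Re^{n_i}$ are closed and convex, $A_i\in\Re^{l\times n_i}$ and $b\in\Re^l$. For a symmetric positive definite matrix $H$, its augmented Lagrangian is

$$\sum_{i=1}^m\theta_i(x_i)-\lambda^T\Big(\sum_{i=1}^mA_ix_i-b\Big)+\frac12\Big\|\sum_{i=1}^mA_ix_i-b\Big\|_H^2.\tag{1.2}$$

The alternating direction method (ADM) [5, 7] treats the case $m=2$ by minimizing (1.2) over one block at a time and then updating $\lambda$. For $m\ge3$ the same procedure can diverge [2]. He, Tao, Xu and Yuan [8] use its output only as a predictor, from which they build a search direction $d$ and a quantity $\varphi$ that determines the step size. This is their alternating directions based contraction (ADBC) method.

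Their main result [8, Theorems 3.3 and 3.4] states that the iterates are Fejér monotone and bounded, that the residuals vanish, and that every cluster point of the predictors is a solution. If $A_2,\dots,A_m$ have full column rank, the predictors of $(x_2,\dots,x_m,\lambda)$ converge. The proof stacks the subproblems into a variational inequality, introduces two auxiliary directions, and evaluates $\varphi$ by block matrix computations.

Related corrections were later studied in [9, 10], and the technique was condensed into the prediction-correction frameworks of [11, 12]. These give the shortest earlier route to the theorem that we know. They still require a stacked variational inequality, a nonsymmetric prediction matrix, a check that its symmetric part is positive definite, and a separate limit argument. Projections onto separating half-spaces are also the basis of the projective splitting of Eckstein and Svaiter [4] and of Giselsson's method [6]. We borrow the form of our half-space from [4].

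Here we replace those four ingredients by one telescoping identity, used at three base points. We prove the whole result for every $m$, all positive definite weights and every relaxation factor in $(0,2)$. We assume that a saddle point exists and that the ADM step can be executed from every point. The first condition is used in [8], and the second says that its algorithm is well defined. No convergence result is quoted in the proof.

Section 2 displays the idea for three blocks. Section 3 contains the complete proof and can be read on its own. Section 4 compares it with earlier arguments and shows why the two assumptions are needed, and Section 5 concludes.

## 2 The case with three separable parts

Take $m=3$ and $H=I$, and let one sweep from $(x_2,x_3,\lambda)$ produce $\tilde x_1,\tilde x_2,\tilde x_3$. After each minimization, record the multiplier that would result if the sweep stopped there:

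$$\begin{aligned}
\mu_1&=\lambda-(A_1\tilde x_1+A_2x_2+A_3x_3-b),\\
\mu_2&=\lambda-(A_1\tilde x_1+A_2\tilde x_2+A_3x_3-b),\\
\mu_3&=\lambda-(A_1\tilde x_1+A_2\tilde x_2+A_3\tilde x_3-b).
\end{aligned}$$

We shall see that $\tilde x_i$ minimizes $\theta_i(z)-\mu_i^TA_iz$ over $\mathcal X_i$, and that

$$2\varphi=\|\lambda-\mu_1\|^2+\|\mu_1-\mu_2\|^2+\|\mu_2-\mu_3\|^2+\|\mu_3-\lambda\|^2.$$

Thus $\varphi$ measures the quadrilateral with vertices $\lambda,\mu_1,\mu_2,\mu_3$, whose last side is the constraint residual. When the quadrilateral collapses to a point, the predictor is feasible and all its blocks are optimal for a common multiplier, so it is a solution. The contractive step forces this collapse in the limit.

## 3 The general case

### 3.1 Algorithm

Write $w=(x_1,\dots,x_m,\lambda)$ and $v=(x_2,\dots,x_m,\lambda)$, and likewise with tildes or superscripts. Fix $\gamma\in(0,2)$ and symmetric positive definite matrices $H$ and $G$, of the dimensions of $\lambda$ and $v$ respectively. The method of [8] maps $v=v^k$ to $v^+=v^{k+1}$ as follows. We omit the index $k$ while discussing a single iteration.

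**Step 1. The ADM step.** For $i=1,\dots,m$, choose any

$$\tilde x_i\in\operatorname{Argmin}\big\{\theta_i(z)-\lambda^Tp_i(z)+\tfrac12\|p_i(z)\|_H^2\ \big|\ z\in\mathcal X_i\big\},\tag{3.1}$$

where $p_i(z)=\sum_{j<i}A_j\tilde x_j+A_iz+\sum_{j>i}A_jx_j-b$. Then put $\tilde\lambda=\lambda-H(\sum_{j=1}^mA_j\tilde x_j-b)$.

**Step 2. The contractive step.** Define $d=(d_2,\dots,d_m,d_\lambda)$ and $\varphi$ by

$$d_i=A_i^TH\sum_{j=2}^iA_j(x_j-\tilde x_j),\qquad d_\lambda=H^{-1}(\lambda-\tilde\lambda),\tag{3.2}$$

$$\varphi=(v-\tilde v)^Td+(\lambda-\tilde\lambda)^T\sum_{j=2}^mA_j(x_j-\tilde x_j).\tag{3.3}$$

Set $x_1^+=\tilde x_1$ and

$$v^+=v-\gamma\alpha^*G^{-1}d,\qquad \alpha^*=\frac{\varphi}{\|G^{-1}d\|_G^2}.\tag{3.4}$$

If $d=0$, we put $\alpha^*=1$, so that $v^+=v$.

### 3.2 Characterization of the solutions

For $\mu\in\Re^l$, let

$$S_i(\mu)=\operatorname{Argmin}\{\theta_i(z)-\mu^TA_iz\mid z\in\mathcal X_i\}.$$

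The saddle points of the Lagrangian of (1.1) form the set

$$\mathcal W^*=\Big\{w^*\ \Big|\ x_i^*\in S_i(\lambda^*)\text{ for all }i,\ \ \sum_{i=1}^mA_ix_i^*=b\Big\}.$$

This is also the solution set of the variational inequality (3.7)–(3.8) of [8]. Indeed, $z\in\mathcal X$ minimizes a finite convex function over a convex set $\mathcal X$ exactly when some subgradient $g$ at $z$ satisfies $g^T(z'-z)\ge0$ for all $z'\in\mathcal X$ [15, Theorem 27.4]. We need this fact only to match the two statements.

Our standing assumptions are the following.

- **(A1)** $\mathcal W^*$ is nonempty.
- **(A2)** The minima in (3.1) are attained for every input $v$.

Let $\mathcal V^*=\{v^*\mid w^*\in\mathcal W^*\}$. The ADM step sees $x_i$ only through $A_ix_i$, so we also use

$$\mathcal V^\sharp=\{v\mid \text{for some }w^*\in\mathcal W^*,\ \ \lambda=\lambda^*\text{ and }A_ix_i=A_ix_i^*\ (i=2,\dots,m)\}.$$

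Clearly $\mathcal V^*\subseteq\mathcal V^\sharp$, with equality if $A_2,\dots,A_m$ have full column rank.

If $z\in S_i(\mu)$ and $z'\in S_i(\mu')$, then testing each minimizer against the other and adding gives

$$(A_iz-A_iz')^T(\mu-\mu')\ge0.\tag{3.5}$$

### 3.3 Rationale of the descent direction

Put $y_i=A_ix_i$ for $i\ge2$, and define $y_1$ by $\sum_{i=1}^my_i=b$. Introduce the residuals and multipliers

$$e_i=y_i-A_i\tilde x_i\quad(1\le i\le m),\qquad e_{m+1}=\sum_{j=1}^mA_j\tilde x_j-b,$$

$$\mu_0=\lambda,\qquad \mu_i=\mu_{i-1}+He_i\quad(1\le i\le m+1).$$

For $1\le i\le m$ we have $e_1+\dots+e_i=-p_i(\tilde x_i)$, and hence $\mu_i=\lambda-Hp_i(\tilde x_i)$. In particular $\mu_m=\tilde\lambda$ and $\mu_{m+1}=\lambda=\mu_0$, so the multipliers form a closed polygon. Definition (3.2) now reads

$$d_i=A_i^T(\mu_i-\mu_1),\qquad d_\lambda=e_{m+1}.\tag{3.6}$$

**Lemma 3.1** *For $i=1,\dots,m$, we have $\tilde x_i\in S_i(\mu_i)$.*

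**Proof.** Let $z\in\mathcal X_i$ and $0<t\le1$. Compare the objective in (3.1) at $\tilde x_i$ and at $\tilde x_i+t(z-\tilde x_i)$. By the convexity of $\theta_i$,

$$0\le t\big[\theta_i(z)-\theta_i(\tilde x_i)-\mu_i^TA_i(z-\tilde x_i)\big]+\tfrac{t^2}{2}\|A_i(z-\tilde x_i)\|_H^2.$$

Divide by $t$ and let $t\to0$. □

**Lemma 3.2** *For every base point $c\in\Re^l$,*

$$\varphi=\sum_{i=1}^{m+1}e_i^T(\mu_i-c)=\frac12\sum_{i=1}^{m+1}\|e_i\|_H^2.\tag{3.7}$$

**Proof.** Since $\mu_{i-1}=\mu_i-He_i$,

$$2e_i^T(\mu_i-c)=\|e_i\|_H^2+\|\mu_i-c\|_{H^{-1}}^2-\|\mu_{i-1}-c\|_{H^{-1}}^2.$$

Summing around the closed polygon proves the second equality for every $c$. It therefore suffices to check the first for $c=\mu_1$. By (3.3) and (3.6),

$$\varphi=\sum_{i=2}^me_i^T(\mu_i-\mu_1)+e_{m+1}^T(\lambda-\mu_m)+e_{m+1}^T(\mu_m-\mu_1)=\sum_{i=1}^{m+1}e_i^T(\mu_i-\mu_1).\qquad\square$$

The base point $c=\lambda^*$ shows that $-d$ is a descent direction.

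**Theorem 3.1** *For every $v^\sharp\in\mathcal V^\sharp$, we have $(v-v^\sharp)^Td\ge\varphi$.*

**Proof.** Let $w^*\in\mathcal W^*$ correspond to $v^\sharp$. By (3.6),

$$(v-v^\sharp)^Td=\sum_{i=1}^m(y_i-A_ix_i^*)^T(\mu_i-\mu_1)+e_{m+1}^T(\lambda-\lambda^*),$$

where the added term $i=1$ is zero. The vectors $y_i-A_ix_i^*$ sum to zero, so the subtracted vector $\mu_1$ may be replaced by $\lambda^*$. Next, $y_i-A_ix_i^*=e_i+(A_i\tilde x_i-A_ix_i^*)$, and $(A_i\tilde x_i-A_ix_i^*)^T(\mu_i-\lambda^*)\ge0$ by Lemma 3.1 and (3.5). Hence

$$(v-v^\sharp)^Td\ge\sum_{i=1}^{m+1}e_i^T(\mu_i-\lambda^*)=\varphi.\qquad\square$$

### 3.4 Contractive properties

From now on, the index $k$ marks the quantities of the $k$-th iteration.

**Theorem 3.2** *For every $v^\sharp\in\mathcal V^\sharp$, and in particular for every point of $\mathcal V^*$,*

$$\|v^{k+1}-v^\sharp\|_G^2\le\|v^k-v^\sharp\|_G^2-\gamma(2-\gamma)\alpha_k^*\varphi_k.\tag{3.8}$$

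**Proof.** We have $\alpha^*\ge0$ and $\alpha^*\|G^{-1}d\|_G^2=\varphi$. This includes the case $d=0$, in which (3.7) and Theorem 3.1 give $\varphi=0$. Therefore

$$\|v^+-v^\sharp\|_G^2=\|v-v^\sharp\|_G^2-2\gamma\alpha^*(v-v^\sharp)^Td+\gamma^2\alpha^*\varphi,$$

and Theorem 3.1 gives (3.8). □

### 3.5 Convergence

**Theorem 3.3** *Assume (A1) and (A2). For any $v^0$ and any choice of minimizers in (3.1), the ADBC method has the following properties.*

1. *$\{v^k\}$ is bounded.*
2. *$\sum_{i=2}^m\|A_i(x_i^k-\tilde x_i^k)\|^2+\|\lambda^k-\tilde\lambda^k\|^2\to0$.*
3. *Every cluster point of $\{\tilde w^k\}$ lies in $\mathcal W^*$.*
4. *$\{v^k\}$ converges to a point of $\mathcal V^\sharp$. If $A_2,\dots,A_m$ have full column rank, this point lies in $\mathcal V^*$ and is also the limit of $\{\tilde v^k\}$.*

**Proof.** Assertion 1 follows from (A1) and (3.8).

The vector $d$ is a fixed linear function of $(e_1,\dots,e_{m+1})$. By (3.7), there is thus a constant $K\ge1$ with $\|G^{-1}d\|_G^2\le K\varphi$, and so $\alpha_k^*\ge1/K$. Summing (3.8) gives $\sum_k\varphi_k<\infty$. Consequently,

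$$e_i^k\to0\quad\text{and}\quad\mu_i^k-\lambda^k\to0\qquad(i=1,\dots,m+1),\tag{3.9}$$

which contains assertion 2.

Suppose that $\tilde w^k\to\bar w$ along a subsequence. By (3.9), $\sum_iA_i\bar x_i=b$, and $\mu_i^k\to\bar\lambda$ along that subsequence. Since $\mathcal X_i$ is closed and $\theta_i$ is continuous, the inequalities expressing $\tilde x_i^k\in S_i(\mu_i^k)$ pass to the limit and give $\bar x_i\in S_i(\bar\lambda)$. This proves assertion 3.

Finally, let $v^k\to v$ along a subsequence. Use (A2) to perform one ADM step from $v$, and let symbols without the index $k$ refer to this step. Along the subsequence, (3.9) gives $A_i\tilde x_i^k=y_i^k-e_i^k\to y_i$ and $\mu_i^k\to\lambda$. By Lemma 3.1 and (3.5),

$$0\le(A_i\tilde x_i-A_i\tilde x_i^k)^T(\mu_i-\mu_i^k)\ \longrightarrow\ -e_i^T(\mu_i-\lambda)\qquad(i=1,\dots,m).$$

Take $c=\lambda=\mu_{m+1}$ in (3.7). We obtain $\varphi\le0$, so all $e_i$ vanish and all $\mu_i$ equal $\lambda$. Hence $\tilde w\in\mathcal W^*$, $\tilde\lambda=\lambda$ and $A_i\tilde x_i=A_ix_i$ for $i\ge2$. That is, $v\in\mathcal V^\sharp$.

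By (3.8), $\|v^k-v\|_G$ is nonincreasing. It tends to zero along a subsequence, so $v^k\to v$. Under the rank condition, $\mathcal V^\sharp=\mathcal V^*$, and assertion 2 gives $v^k-\tilde v^k\to0$. □

Theorems 3.2 and 3.3 contain Theorems 3.3 and 3.4 of [8], respectively. The convergence of $\{v^k\}$ without a rank condition is an additional conclusion.

## 4 Discussions

### 4.1 Comparison with earlier proofs

The frameworks [11, 12] are stated for other correction steps, but their argument adapts to the ADBC method. For $m=3$ and $H=\beta I$, Section 4.2 of [12] takes $\mu_1$ as the predicted multiplier and assembles a prediction matrix $Q$. With that convention, $d=Q(v-\tilde v)$ and $\varphi=(v-\tilde v)^TQ(v-\tilde v)$. Positive definiteness of $Q+Q^T$ requires full column rank, which [11] avoids by factoring its prediction matrix through the images $A_ix_i$. The table shows what identity (3.7) replaces.

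| Task | Proof in [8] | Route through [11, 12] | Section 3 |
|---|---|---|---|
| Positivity of $\varphi$ | Sum of block quadratic forms | Factorization of $Q$ and a definiteness check | $c=\mu_1$ |
| Descent inequality | Stacked inequality with two auxiliary directions | Stacked inequality with the matrix $Q$ | $c=\lambda^*$ |
| Optimality of the limit | Presupposes a limit point of $\tilde x_1^k$ | Presupposes a limit point of $\tilde w^k$ | $c=\lambda$ |

The individual tools have earlier sources.

- The step in Theorem 3.1 that adds monotonicity inequalities and uses vectors summing to zero is the separator construction of Eckstein and Svaiter [4], applied to the pairs $(\mu_i,A_i\tilde x_i)$. Their framework also permits sequential subproblems, under a matrix positivity condition.
- The use of $\mu_1$ appears in [12]. Dual variables arranged in a ring occur in the different splitting method of Malitsky and Tam [13].
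- The second equality in (3.7) is the familiar formula $\langle u,u-Ru\rangle=\frac12\|u-Ru\|^2$ for the cyclic shift $R$. See [1] for a study of this operator.
- Testing monotonicity against a step taken from the limit point is a form of Minty's argument [14].
- The expansion in Theorem 3.2 and the lower bound on the step size are standard for contraction methods and occur in [8].

Our contribution is to recognize $\varphi$ as a sum around the multiplier polygon and to let its free base point perform all three tasks. We are not aware of an earlier proof along these lines.

### 4.2 The standing assumptions

In [8], condition (A1) is inferred from the solvability of (1.1), but in general this inference needs a constraint qualification. For example, minimize $a$ over $\{(a,s)\mid a^2\le s\}$ subject to $s=0$. The origin is the only feasible point. No multiplier exists, because $a-\lambda a^2<0$ for small negative $a$. To obtain any number of blocks, append scalar variables with zero cost and separate constraints $x_i=0$. Then (A2) and the rank condition hold, but $\mathcal V^*$ is empty, so assertion 4 fails.

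Apart from the existence of the iterates, we used (A2) only for assertion 4. The proof in [8] tacitly takes a cluster point of $\{\tilde x_1^k\}$ at this stage. If one exists and the rank condition holds, assertions 1–3 already give a cluster point of $\{v^k\}$ in $\mathcal V^*$, and (3.8) finishes the proof without (A2).

In general, however, the existence of the iterates is not enough. Chen, Sun and Toh [3] showed that ADM subproblems can be unsolvable even when saddle points exist. In the following example, all subproblems along the run are solvable and the conclusion still fails.

**Example 4.1** Let $m=2$, $\theta_1=\theta_2=0$, $b=0$, $\mathcal X_2=\Re$, and

$$\mathcal X_1=\{(a,s,t)\mid a^2\le st,\ s\ge0,\ t\ge0\},\qquad A_1(a,s,t)=(a,s),\qquad A_2x_2=(-x_2,0).$$

The origin with $\lambda^*=0$ is a saddle point, and $A_2$ has full column rank. Every feasible point has $s=0$, and hence $x_2=a=0$.

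Take $H=I$, $G=I$ and $\gamma=\frac12$. From $x_2=1$ and $\lambda=(0,\tau)$ with $\tau>0$, the first subproblem minimizes $\frac12(a-1)^2+\frac12s^2-\tau s$ over $\mathcal X_1$. It is solved by $\tilde x_1=(1,\tau,1/\tau)$. Then

$$\tilde x_2=1,\qquad\tilde\lambda=0,\qquad d=(0,0,\tau),\qquad\varphi=\tau^2,\qquad\alpha^*=1.$$

The next iterate has the same form, with $\tau$ halved. Thus the run is defined for all $k$, but $\tilde v^k=(1,0,0)\notin\mathcal V^*$ throughout.

## 5 Conclusions

When a saddle point exists and the ADM step is well defined, the convergence theorem for the ADBC method follows from the monotonicity inequality (3.5), one summation around the multiplier polygon, and the usual Fejér argument. The proof is the same for every number of blocks. Full column rank is used only in its last line, to recover the variables from their images under the constraint matrices.
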